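# Good Local Optima of k-Means Are Hard to Find: Three Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Awasthi call a clustering a good local optimum if each point is closer to its center than to every point outside its cluster. Their algorithms use data points as centers, and assume that half of each cluster behaves like a center. We show that if centers are means, as in the k-means method, and the Euclidean dimension is part of the input, then finding a good local optimum is NP-hard even when one is promised.

We also determine how much stronger the promise must be. The problem is hard when any fixed fraction γ < 1 of each cluster behaves like a center, and polynomial when all points do. If outside points must be more than α times as far as the center, the problem is hard for every α in [1, 2) and polynomial for α ≥ 2. For two clusters, with no assumption on center-like points, the threshold is α = √2.

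## 1 Introduction

The k-means method [13] always stops at a local optimum, in which no point prefers another cluster's mean to its own. Such a clustering can be poor. Bakshi and Awasthi [6] therefore proposed searching for a *good* local optimum, where each point prefers its center to every point of every other cluster. They give polynomial time algorithms under the promise that one exists and that the inner half of each cluster, its *good points*, behaves like the center. They ask whether fewer good points would suffice.

Their motivation is the k-means method, but their analysis treats each center as a vertex of a graph on the data. A mean is usually not a data point. This leaves the motivating case open:

*Can a good local optimum be found efficiently when the centers are means?*

We show that it cannot unless P = NP. We then strengthen the promise through two parameters: the fraction γ of good points, and the margin α by which outside points are farther than the center. The setting of [6] is γ = 1/2 and α = 1. In Euclidean space of unrestricted dimension we obtain three thresholds.

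| Setting | NP-hard | Polynomial |
|---|---|---|
| α = 1, k in the input | every γ < 1 | γ = 1 |
| γ = 1/2, k in the input | 1 ≤ α < 2 | α ≥ 2 |
| k = 2, no good points assumed | 1 ≤ α ≤ √2 | α > √2 |

For fixed α between √2 and 2, the problem is fixed-parameter tractable in k.

**When k is not given.** The framework of [6] also lets the user prescribe a minimum cluster size instead of k. Our first lower bound covers this version. It holds even when all promised clusters have the same size, which is the easiest case for the algorithm of [6].

### 1.1 Related Work

The condition defining a good local optimum is also called weak center proximity [8]. With centers taken from the data, it holds for the optimum of a 2-perturbation resilient instance. Angelidakis, Makarychev and Makarychev [2] use it to recover that optimum from a minimum spanning tree. For centers outside the data, Awasthi, Blum and Sheffet [3] give an algorithm at resilience 2 + √3. The lower bounds under center proximity in [3, 9] concern the global optimum. Ours apply to finding any good local optimum, whatever its cost.

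The closest work on means is by Deshpande, Louis and Singh [11]. They minimize the k-means cost over balanced center-proximal clusterings, giving a fixed-parameter algorithm and hardness of approximating the cost. A margin above √2 implies center proximity, but our algorithm for that range needs no balance assumption. Other stability notions have their own hardness results: individual preference stability is NP-hard in general metrics [1], and Hartigan's local search is PLS-complete [16]. We know of no earlier lower bound for good local optima with means as centers.

We borrow three techniques. Chains with two alternating pairings are standard gadgets, used for example in [15, 17]. Our spanning tree argument is from [2]. Our branching algorithm follows the core-set method of [4, 5].

## 2 Notation and Preliminaries

An instance is a set $S$ of $n$ distinct points with rational coordinates. The dimension is part of the input. The center of a cluster $C$ is its mean $\mu(C)$. Throughout, $\alpha\ge1$ is a constant with $\alpha^2$ rational.

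**Definition 2.1 (Good Local Optimum).** A nonempty set $C\subseteq S$ is *α-stable* if
$$\alpha\|p-\mu(C)\|<\|p-q\|\qquad\text{for all }p\in C,\ q\in S\setminus C.$$
A clustering is *α-good* if all its clusters are α-stable. We omit α when it equals 1.

For $0<\gamma\le1$, the *good points* of $C$ are the $\lceil\gamma|C|\rceil$ points of $C$ nearest to $\mu(C)$. Our results hold however ties are broken.

**Property 2.1 (with fraction γ).** Each point is strictly closer to every good point of its own cluster than to every good point of another cluster.

A clustering is a *fixed point* if each point is strictly closer to its own center than to every other center. In our lower bounds the promised clustering is a fixed point, while the output need not be. The bounds therefore hold whether or not this is required of the output. A search problem is called NP-hard if a polynomial time algorithm for it would imply P = NP.

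Our main results are as follows.

**Theorem 2.1.** *Fix γ < 1. Suppose S is promised to have a good k-clustering that is a fixed point, satisfies Property 2.1 with fraction γ, and has exactly r points in every cluster. Given S, k and r, it is NP-hard to find a good k-clustering. It is also NP-hard to find a good clustering with at least two clusters, each of size at least r.*

The minimality assumption in Theorem 2.1 of [6] holds here automatically, since no promised cluster has more than $r$ points.

**Theorem 2.2.** *Fix 1 ≤ α < 2. Given S and k, it is NP-hard to find an α-good k-clustering, even when one is promised that is a fixed point and satisfies Property 2.1 with fraction 1/2.*

**Theorem 2.3.** *Fix 1 ≤ α ≤ √2. It is NP-hard to find an α-good 2-clustering, even when one is promised that is a fixed point.*

Property 2.1 cannot be added to Theorem 2.3. For fixed $k$, one could guess a good point of each cluster and assign every point to the nearest guess.

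**Theorem 2.4.**

*(a) There is a polynomial time algorithm that, given S, k and r, finds an α-good k-clustering with all clusters of size at least r, provided one exists that satisfies Property 2.1 with fraction 1.*

*(b) If α ≥ 2, the algorithm needs no assumption on good points. It returns such a clustering of least k-means cost, or reports that none exists.*

*(c) If α² = 2 + ε with 0 < ε ≤ 2, all α-good k-clusterings can be listed in time $k^{O(k/\varepsilon^2)}$ times a polynomial in the input size.*

By the next lemma, the outputs in (b) and (c) are fixed points. We do not claim this for (a) when $\alpha<\sqrt2$.

**Lemma 2.1.** *If α ≥ √2, every α-good clustering is a fixed point. This also holds for points with multiplicities.*

*Proof.* Let $p\in C$, and let $q$ be uniform in another cluster $C'$. Stability of $C'$, and then of $C$, gives
$$\|p-\mu(C')\|^2=\mathbb E\|p-q\|^2-\mathbb E\|q-\mu(C')\|^2>(1-\alpha^{-2})\,\mathbb E\|p-q\|^2>(\alpha^2-1)\|p-\mu(C)\|^2.\qquad\square$$

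**Bundles.** Each construction starts with *sites* in a base space $X$. It replaces each site $s$ by a *bundle* of points $s+\zeta$, where the *offsets* $\zeta$ are orthogonal to $X$. Every bundle has the offset 0. It may also have offsets of two other kinds.

- A *needle* with tip $\zeta\neq0$ consists of the offsets $j\zeta/K$ for integers $|j|\le K$, where $K=\lceil\|\zeta\|\rceil$.
- *Padding* consists of distinct nonzero offsets of length at most $\eta\le1/10$. They sum to zero and lie on a new axis private to the bundle.

The *core* of a bundle is the site together with its padding. Every bundle has its site as its mean. So if all clusters are unions of bundles, their centers lie in $X$, and the fixed point condition need only be checked at the sites.

**Lemma 2.2.** *Let C be α-stable, and let $\bar\mu$ be the projection of μ(C) onto X.*

*(a) If C splits the bundle of s, meaning that it contains some but not all of it, then $\|s-\bar\mu\|<1$.*

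*(b) Suppose C contains the bundle of s and misses the bundle of s′, and both have a needle with tip ζ. Then $\alpha^2(\|s-\bar\mu\|^2+\|\zeta\|^2)<\|s-s'\|^2$.*

*Proof.* A bundle is connected by steps of length at most 1. If it is split, it contains $p\in C$ and $q\notin C$ with $\|p-q\|\le1$. Then $\|s-\bar\mu\|\le\|p-\mu(C)\|<1$.

For (b), choose the sign of $\zeta$ so that $\langle\zeta,\mu(C)\rangle\le0$, and apply stability to $s+\zeta$ and $s'+\zeta$. □

The first two reductions start from *restricted exact cover*, which is NP-complete [12]. Its input has $M$ elements and $M$ sets of size three, and each element lies in exactly three sets. The question is whether some of the sets partition the elements. We may assume that 3 divides $M$. The base space has orthonormal coordinate vectors $e_v$ for the sets and $f_o$ for the elements.

## 3 Construction and Analysis for Theorem 2.1

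The idea is to represent a set by many light points and an element by one heavy bundle. The points of a set either stay together or scatter, one to each of its elements. A scattered point is a negligible part of its cluster, so almost all points can be good.

Choose a constant $r=3t\ge1000$ with $\gamma r\le r-21$. Replace every element by $t$ copies lying in the same three sets. Every set now has $r$ elements, and the exact covers are unchanged. Number the elements $1,\dots,tM$.

Choose a positive rational $b$ with
$$7-13/r<2b^2<7-10/r,$$
and put $c=b+1$. Then $1.86<b<1.88$. The sites are
$$x_{v,o}=3e_v+bf_o\quad(o\in v),\qquad\qquad y_o=\sum_{v\ni o}e_v+cf_o .$$
We call $x_{v,o}$ a *port* of $v$ and of $o$. Ports of the same set are *siblings*. Direct calculation gives the following.

- Siblings are at squared distance $2b^2$.
- $\|x_{v,o}-y_o\|^2=7$.
- Every other pair of sites is at distance more than 4.
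- Any two element sites are at distance less than 5.

The bundle of a port is a single point. For each $o<tM$, give both $y_o$ and $y_{o+1}$ a needle with rational tip $\zeta_o$ on a new axis, where
$$\|y_o-y_{o+1}\|^2-1<\|\zeta_o\|^2<\|y_o-y_{o+1}\|^2-\tfrac12. \tag{1}$$
An element bundle then has at most 20 nonzero needle offsets, each of length between $1/2$ and 5. Pad it to exactly $r-1$ points, with $\eta=1/10$. Put $k=n/r=tM+2M/3$.

A *set cluster* consists of the $r$ ports of one set. An *element cluster* consists of an element bundle and one of that element's three ports.

### 3.1 Analysis

We first show that an exact cover supplies the promised clustering.

**Lemma 3.1.** *Given an exact cover, attach each port of a chosen set to its element, and make every other set a set cluster. The resulting clustering is good, is a fixed point, and satisfies Property 2.1 with fraction γ.*

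*Proof.* *Stability.* A port in a set cluster has squared distance less than $b^2<3.5$ from its center, and at least 7 from every outside point.

The center of an element cluster is at distance $\sqrt7/r$ from $y_o$. The port of that cluster has squared distance $7(1-1/r)^2<2b^2$ from the center, and at least $2b^2$ from every outside point.

A point $y_o+\zeta$ has squared distance $\|\zeta\|^2+7/r^2$ from its center. An outside point whose offset is orthogonal to $\zeta$ is at squared distance at least $\|\zeta\|^2+7$. Any other outside point lies on the matching needle of a consecutive element. By (1), its squared distance exceeds $\|\zeta\|^2+1/2$.

*Fixed point.* An element site is at distance at least $\sqrt6$ from every other center. For a port in a set cluster that distance exceeds 2.6, and for a port in an element cluster it exceeds 3.9. Each bound is larger than the distance to the site's own center.

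*Good points.* The core of an element cluster has at least $r-21$ points, and they are the nearest to its center. So it contains all the good points of that cluster.

A port in a set cluster is closer to all its siblings than to any outside point. A port in an element cluster is within $\sqrt{7.01}$ of its own good points. Its siblings are not good, so all other good points are more than 4 away. Finally, $y_o+\zeta$ has squared distance at most $(\|\zeta\|+0.1)^2$ from its own good points, and at least $\|\zeta\|^2+7$ from the others. The first is smaller because $\|\zeta\|<5$. □

Next we show that there are no other large stable sets.

**Lemma 3.2.** *Every stable set C ≠ S with |C| ≥ r is a set cluster or an element cluster.*

*Proof.* Call a point of an element bundle an *element point*.

**Case 1: C contains some but not all element points.** Either some bundle is split, or $C$ contains one of two consecutive bundles and misses the other. Lemma 2.2 and (1) give an element $o$ with $\|y_o-\bar\mu\|<1$.

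Every other element site is more than 3 from $\bar\mu$, so no other bundle is split. Suppose another element bundle lies in $C$. At most $r+2$ points have a nonzero $f_o$-coordinate, and at least $r-1$ points of $C$ do not. That coordinate of $\bar\mu$ is then at most $c(r+2)/(2r+1)<c-1$, a contradiction. So $C$ meets no other element bundle.

A port $x_{v,o'}$ with $o'\ne o$ is more than 3 from $\bar\mu$ and only $\sqrt7$ from the outside point $y_{o'}$. It is therefore not in $C$.

Let $u_1,\dots,u_j$ be the vectors from $y_o$ to those of its ports that lie in $C$. They have squared length 7 and pairwise inner product $-2$. Also $\bar\mu=y_o+\sum_i u_i/|C|$. If $j\ge2$, the squared distance from the first port to the center is at least
$$7-\frac{2\,(7-2(j-1))}{|C|}\ \ge\ 7-\frac{10}r\ >\ 2b^2 .$$
Its siblings are outside $C$, so this contradicts stability. Hence $j\le1$, and $|C|\ge r$ forces $C$ to be an element cluster.

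**Case 2: C contains all element points.** Some port $x_{v,o}$ is outside $C$. The $f_o$-coordinate of the center is at most $c(r+2)/(tM(r-1))<0.1$. So $y_o$ is more than $2.7>\sqrt7$ from the center, contradicting stability.

**Case 3: C contains only ports.** Let $\pi_w$ be the fraction of $C$ that belongs to the set $w$. Suppose at least two fractions are positive, and let $\pi_v\le1/2$ be the least positive one. Then $\sum_w\pi_w^2\ge\pi_v$. Any $x_{v,o}\in C$ satisfies
$$\|x_{v,o}-\mu(C)\|^2\ge9\Big(1-2\pi_v+\sum_w\pi_w^2\Big)+b^2(1-3/r)^2>4.5+3.4>7 .$$
This contradicts stability, since $y_o\notin C$. So all the ports belong to one set, and $C$ is a set cluster. □

*Proof of Theorem 2.1.* By Lemma 3.2, every stable proper subset has at most $r$ points. In either version of the problem, all clusters of a valid output therefore have exactly $r$ points, and are set clusters or element clusters. Each element receives exactly one port, so the sets that do not form set clusters are an exact cover.

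Conversely, by Lemma 3.1, the promise holds whenever an exact cover exists. We can thus decide exact cover by running the supposed algorithm for its polynomial time bound and checking the output. □

## 4 Construction and Analysis for Theorem 2.2

A cluster of two sites can have margin 2, so we now transmit choices along chains of pairs. The difficulty is to join three chains without losing that margin. We do this by letting the gaps along each chain grow and the weights shrink.

Let $\Gamma$ be the incidence graph of a restricted exact cover instance. Components can be solved separately, and small ones by brute force. So we assume that $\Gamma$ is connected and $M$ is large.

Then $\Gamma$ has no cut vertex. Indeed, a component left by deleting a cut vertex would have received one or two edges from it. Counting the component's edges from both sides of the bipartition shows that this number is divisible by 3. Being cubic, $\Gamma$ has no bridge either.

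Put $\beta=\max(\alpha,3/2)<2$. Choose an even constant $\ell\ge16$ such that $G=\ell+4$ satisfies $\beta(G+1)<2G$. Define
$$g_j=j+4,\qquad a_0=3,\qquad a_j=a_{j-1}+g_j\quad(j\ge1).$$
For each incidence $o\in v$, create an *arm* with sites
$$p_j=Ge_v+a_jf_o\quad(0\le j<\ell),\qquad\qquad p_\ell=a_{\ell-1}f_o .$$
Thus $\|p_j-p_{j-1}\|=g_j$ for $1\le j\le\ell$. The three arms of an element share their last site. The first sites of the three arms of a set form a *triangle*, with side $\sqrt{18}$ and circumradius $\sqrt6$.

Let $F$ be the graph of arm edges and triangle edges. Let $g(s)$ be the length of the longest edge at $s$. So $g(p_j)=g_{j+1}$ for $j<\ell$, and $g(p_\ell)=G$.

For each edge of $F$, of length $g$, give both endpoints a needle on a new axis. Its tip has positive rational length $h$ with
$$h^2\ge g^2(\alpha^{-2}-\beta^{-2}), \tag{2}$$
chosen sufficiently close to equality.

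Pad the bundle of $p_j$ to $w_j=W/(g_jg_{j+1})$ points. The constant $W$ makes all $w_j$ integers. We take it large enough that each core is a majority of its bundle, and that the core of $p_{j-1}$ has more than $(w_{j-1}+w_j)/2$ points. Finally, $\eta$ is a sufficiently small constant. All these constants depend only on $\alpha$. Put $k=3M\ell/2+M/3$.

### 4.1 Analysis

We begin with the distances between sites.

**Lemma 4.1.** *If distinct sites s and s′ are not adjacent in F, then $\|s-s'\|$ exceeds both $\max(g(s),g(s'))$ and $\frac23(g(s)+g(s'))$.*

*Proof.* Suppose one of them is an element site, or they belong to different sets. Then their distance is at least $\sqrt2(G-1)>4G/3$. This suffices, since $g\le G$ everywhere.

Otherwise $s=p_i$ and $s'=p_j$ lie on arms of one set, with $i\le j<\ell$. If they lie on the same arm, their distance is at least $g_{i+1}+g_j=g(s)+g(s')-1$. This suffices, since $g\ge5$ everywhere.

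If they lie on different arms, then $j\ge1$ and their distance is $\sqrt{a_i^2+a_j^2}$. We have $a_0=g(p_0)-2$, and $a_m\ge g(p_m)+2$ for $1\le m<\ell$. So the distance exceeds $a_j>g(s')\ge g(s)$. It is also at least $(a_i+a_j)/\sqrt2\ge(g(s)+g(s'))/\sqrt2$. □

A *tiling* is a partition of the sites into arm edges and triangles. If the triangle of a set is used, each of its arms must be paired as $p_1p_2,\dots,p_{\ell-1}p_\ell$, which covers the element. If it is not used, each arm must be paired as $p_0p_1,\dots,p_{\ell-2}p_{\ell-1}$, which does not. So tilings correspond to exact covers, and each has $k$ parts.

**Lemma 4.2.** *The clustering given by a tiling is α-good, is a fixed point, and satisfies Property 2.1 with fraction 1/2.*

*Proof.* We have $g_{j-1}+g_{j+1}=2g_j$ and $w_{j-1}/w_j=g_{j+1}/g_{j-1}$. The center of the pair $\{p_{j-1},p_j\}$ is therefore at distance $g_{j-1}/2$ from $p_{j-1}$ and $g_{j+1}/2$ from $p_j$.

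Let $\rho$ be the distance from a site $s$ to its center, and $D$ its distance to any site of another cluster. By Lemma 4.1, the neighbors of $s$ in $F$ are nearer to it than all other sites. For a non-element site in a pair, this gives $D\ge2\rho$. For an element site, $\rho=(G+1)/2$ and $D\ge G$. In a triangle, $\rho=\sqrt6$ and $D\ge5$. In all cases,
$$\beta\rho<D\qquad\text{and}\qquad D\ge\tfrac56\,g(s). \tag{3}$$
Lemma 2.1, applied to the sites with multiplicities $w_j$, shows that the clustering is a fixed point.

*Stability.* Take a point $s+\zeta$ and an outside point $s'+\zeta'$. We need
$$\alpha^2(\rho^2+\|\zeta\|^2)<D^2+\|\zeta-\zeta'\|^2 .$$
First take $\eta=0$ and equality in (2). If the two offsets lie on a shared needle, then $\|\zeta\|^2\le D^2(\alpha^{-2}-\beta^{-2})$, and (3) gives the inequality.

Otherwise the offsets are orthogonal, and it suffices to show $\alpha^2\rho^2+(\alpha^2-1)\|\zeta\|^2<D^2$. This follows from (3) and
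$$(\alpha^2-1)\|\zeta\|^2\le(1-\alpha^{-2})(1-\alpha^2/\beta^2)\,g(s)^2\le(1-\alpha^2/\beta^2)D^2 .$$
For the last step, either $\alpha=\beta$ and both sides vanish, or $1-\alpha^{-2}<5/9<(5/6)^2$.

The slack in $\beta\rho<D$ is at least a positive constant. So stability persists for small $\eta$ and near equality in (2).

*Good points.* The good points of a pair $\{p_{j-1},p_j\}$ lie in the core of $p_{j-1}$. Those of a triangle lie in its cores. Squared distances between sites are integers and $\eta$ is small, so it suffices to check Property 2.1 at the sites.

For the site $p_{j-1}$ of a pair it is immediate. If $j<\ell$, the site $p_j$ is at distance $g_j$ from $p_{j-1}$ and at least $g_{j+1}$ from all outside sites. An element site is at distance $G$ from its partner. Its other two neighbors are the lighter sites of their pairs and carry no good points, and all remaining sites are farther than $G$. For a triangle site, the property follows from $\sqrt{18}<5$. □

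**Lemma 4.3.** *If C ≠ S is α-stable, the sites whose bundles meet C form a clique of F.*

*Proof.* Let $U$ be the set of these sites. Let $\partial\subseteq U$ consist of those whose bundle is split or which have a neighbor outside $U$. It is nonempty because $F$ is connected and $C\neq S$.

By Lemma 2.2 and (2), every $s\in\partial$ satisfies
$$\|s-\bar\mu\|<\max(1,\ g(s)/\beta)\le\tfrac23g(s). \tag{4}$$
By Lemma 4.1 and the triangle inequality, $\partial$ is a clique. So it lies in one triangle or in one arm edge.

Deleting $\partial$ from $F$ affects $\Gamma$ at most as deleting one vertex or one edge would, and each remaining piece of an arm stays attached at a surviving end. Hence $F-\partial$ is connected.

All neighbors of a site in $U\setminus\partial$ lie in $U$. So either $U=\partial$, as claimed, or $C$ contains every bundle outside $\partial$. In the second case $|C|=\Omega(M)$. Each base coordinate is bounded and is nonzero on only $O(1)$ points, so each coordinate of $\bar\mu$ is $O(1/M)$. But every site has a coordinate of at least $G$. For large $M$, this contradicts (4). □

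*Proof of Theorem 2.2.* Give the bundle of $p_j$ mass $1/3$ if $j$ is even and $2/3$ if $j$ is odd, spread equally over its points. The total mass is $k$. Arm edges and triangles have mass 1, and all other cliques have less.

By Lemma 4.3, each cluster of an α-good $k$-clustering has mass at most 1, and hence exactly 1. So each cluster is the union of the bundles of an arm edge or a triangle. The clustering is therefore a tiling, and gives an exact cover. Conversely, by Lemma 4.2, the promise holds whenever an exact cover exists. □

## 5 Construction and Analysis for Theorem 2.3

It is NP-complete to decide whether a graph has a 2-coloring in which each color class induces maximum degree at most 1 [10]. Take such an instance on $M\ge2$ vertices. Let $H$ consist of two disjoint copies of it, with $N=2M$ vertices and adjacency matrix $A$. The instance has such a coloring if and only if $H$ has one with equal classes, since we can swap the colors on the second copy.

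For $i\ne j$, take signed coordinate vectors $u_{ij}$. They are mutually orthogonal, except that $u_{ji}=-u_{ij}$ when $ij$ is an edge. With further coordinate vectors $e_i$, define the sites
$$s_i=2Ne_i+\sum_{j\ne i}u_{ij}.$$
Put $Q=4N^2+N-1$. Then $\|s_i\|^2=Q$, and $\langle s_i,s_j\rangle=-A_{ij}$ for $i\neq j$.

Give every site the same needle, and no padding. Its tip has rational length $h$, chosen so that
$$h^2=\frac{2Q}{\alpha^2}-Q+\frac{Q-\tau}M\qquad\text{for some }\tau\in(2-2/M,\ 2]. \tag{5}$$
The right side is positive because $\alpha^2\le2$. This is the only use of that assumption. The construction takes polynomial time.

### 5.1 Analysis

For a nonempty vertex set $I$ and $i\in I$, let $z_i$ be twice the degree of $i$ in $H[I]$ minus the average degree of $H[I]$. Let $\mu_I$ be the mean of the sites of $I$. Expanding inner products gives
$$\|s_i-\mu_I\|^2=Q-\frac{Q-z_i}{|I|}. \tag{6}$$
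Note that $\max_i z_i$ is at least the maximum degree of $H[I]$.

**Lemma 5.1.** *A coloring of H with equal classes, each inducing maximum degree at most 1, gives an α-good 2-clustering that is a fixed point.*

*Proof.* Let $I$ be a class. If it has no edges, all $z_i$ are 0. Otherwise its average degree is at least $2/M$. In both cases $z_i\le2-2/M<\tau$.

By (5) and (6), every point has squared distance less than $2Q/\alpha^2$ from its center. Points of different bundles have squared distance at least $2Q$. So the clustering is α-good.

For the other class $J$ we have $\langle s_i,\mu_J\rangle\le0$. Hence $\|s_i-\mu_J\|^2\ge Q>\|s_i-\mu_I\|^2$. □

**Lemma 5.2.** *Every α-good 2-clustering arises from such a coloring.*

*Proof.* If the bundle of $s_i$ is split, both clusters split it. By Lemma 2.2(a), both projected centers are within 1 of $s_i$, and so is the mean of all sites. But that mean differs from $s_i$ by $2N-2>1$ in the coordinate $e_i$. So the clusters correspond to a partition of the vertices.

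Suppose a class $I$ has at least $M+1$ vertices, and take $i\in I$ with $z_i\ge0$. Any two sites are at squared distance at most $2Q+2$. Lemma 2.2(b), (5) and (6) give
$$\frac{Q-2}M-\frac Q{M+1}<2 .$$
This implies $Q<4M(M+1)$, whereas $Q>16M^2$. So both classes have $M$ vertices.

Each vertex $i$ has degree less than $M$, so it has a non-neighbor in the other class. Their sites are at squared distance $2Q$. Lemma 2.2(b), (5) and (6) now give $z_i<\tau\le2$. Each class therefore induces maximum degree at most 1. □

The two lemmas prove Theorem 2.3.

## 6 Algorithms and Analysis for Theorem 2.4

Algorithm 1 proves parts (a) and (b). A *data ball* is a set $\{x\in S:\|x-p\|\le\|p'-p\|\}$ with $p,p'\in S$. There are at most $n^2$ of them.

> **Algorithm 1: TreePartition**
>
> **Input:** $S$, $k$, $r$
>
> 1. Compute a minimum spanning tree $T$ of $S$, and root it.
> 2. Keep as *candidates* the data balls that are α-stable, have at least $r$ points, and are connected in $T$.
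> 3. Return a partition of $S$ into $k$ candidates of least k-means cost, if one exists.

Step 3 is a dynamic program. For each vertex $u$ and each $j\le k$, we compute the cheapest partition of the subtree rooted at $u$ into $j$ candidates. We try each candidate whose highest vertex is $u$. Removing it leaves disjoint rooted subtrees. We combine their tables one at a time, keeping the least cost for each total number of clusters. This takes polynomial time.

Algorithm 2 proves part (c). For each label $i$ in use, it keeps an *anchor* $a_i$ and a distribution $\lambda_i$ on the points. The distribution has mean $\nu_i$ and variance $V_i=\mathbb E_{p\sim\lambda_i}\|p-\nu_i\|^2$. We write $\delta_p$ for the point mass at $p$, and put $\theta=\varepsilon/6$ and $L=2+\lceil\log400/\log(1+\varepsilon^2/12)\rceil$.

> **Algorithm 2: GuessAndGrow**
>
> **Input:** $S$, $k$
>
> While some point is unlabeled, for at most $kL$ rounds:
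>
> 1. Let $p$ be an unlabeled point farthest from the set of anchors (any point in the first round). Branch over its label $i\in\{1,\dots,k\}$.
> 2. If $i$ is new, set $a_i=p$ and $\lambda_i=\delta_p$. Otherwise replace $\lambda_i$ by whichever of $(1-\theta)\lambda_i+\theta\delta_p$ and $(\delta_{a_i}+\delta_p)/2$ has larger variance.
> 3. Give label $i$ to $p$ and to every unlabeled $x$ with $\|x-\nu_i\|^2\le(1+\varepsilon)V_i$.
>
> Output each complete labeling that is an α-good $k$-clustering.

### 6.1 Analysis

**Lemma 6.1.** *Let C be a cluster of an α-good clustering. If α ≥ 2, or if Property 2.1 holds with fraction 1, then C is a data ball and is connected in T.*

*Proof.* Suppose $\alpha\ge2$. Let $f$ and $c$ be the points of $C$ farthest from and nearest to $\mu=\mu(C)$, and put $R=\|f-\mu\|$. Every point of $C$ is within $2R$ of $f$, and every outside point is farther. So $C$ is a data ball. Also,
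$$\|p-c\|\le2\|p-\mu\|<\|p-q\|\qquad\text{for all }p\in C,\ q\notin C .$$

With fraction 1, Property 2.1 is the strict separation of [7]. Then $C$ is a data ball around any $c\in C$, and again $\|p-c\|<\|p-q\|$.

We finish as in [2]. For $p\in C\setminus\{c\}$, the first edge on the tree path from $p$ to $c$ has length at most $\|p-c\|$. Its other end is therefore in $C$. By induction, so is the whole path. □

Thus all clusters of the clusterings in parts (a) and (b) are candidates, which proves those parts. For (c), we use two facts about stable sets.

**Lemma 6.2.** *Let α² = 2 + ε. Let C be α-stable with diameter Δ, and let q ∉ C.*

*(a) If a distribution on C has mean ν and variance V, then $\|q-\nu\|^2>(1+\varepsilon)V$.*

*(b) Every p ∈ C satisfies $\|p-q\|\ge\Delta/10$.*

*Proof.* Write $\mu=\mu(C)$. For (a), average the stability inequality over the distribution:
$$\|q-\nu\|^2+V=\mathbb E\|q-p\|^2>\alpha^2\,\mathbb E\|p-\mu\|^2\ge\alpha^2V .$$
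For (b), let $f\in C$ be farthest from $\mu$, at distance $R\ge\Delta/2$. Then
$$\alpha R<\|f-q\|\le R+\|\mu-p\|+\|p-q\|\le R+2\|p-q\| .$$
The claim follows because $(\sqrt2-1)/4>1/10$. □

**Lemma 6.3.** *Algorithm 2 outputs every α-good k-clustering.*

*Proof.* Fix such a clustering, and follow the branch that always guesses its labels. By Lemma 6.2(a), step 3 assigns only correct labels. It remains to show that each cluster $C$ receives at most $L$ guesses. Let $\Delta$ be its diameter.

Just before its second guess, the only labeled point of $C$ is its anchor. Some unlabeled point of $C$ is at least $\Delta/2$ from that anchor. By Lemma 6.2(b), that point is at least $\Delta/10$ from all other anchors. So the point chosen in step 1 is at least $\Delta/10$ from every anchor, and step 2 makes the variance at least $\Delta^2/400$.

At each later guess in $C$, the point $p$ is unlabeled, so $\|p-\nu\|^2>(1+\varepsilon)V$. The new variance is at least
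$$(1-\theta)\big(V+\theta\|p-\nu\|^2\big)\ge\big(1+\theta\varepsilon-\theta^2(1+\varepsilon)\big)V\ge(1+\varepsilon^2/12)V .$$
The variance never exceeds $\Delta^2$, so $C$ receives at most $L$ guesses. □

There are at most $k^{kL}=k^{O(k/\varepsilon^2)}$ branches. Each has at most $n$ rounds and takes polynomial time. This completes the proof of Theorem 2.4.

## 7 Limitations of prior work

Our lower bounds do not contradict the results of [2, 6], whose analyses use a center that belongs to the data. Two small examples show what changes when it does not.

Take a triangle with sides $1$, $1$ and $1+\delta$, for small $\delta>0$. The ends of the long side form a cluster that is α-stable for every $\alpha<2/(1+\delta)$. Yet each end is closer to the third point than to the other end. So neither can serve as a center, and the cluster is disconnected in the minimum spanning tree.

Next take the $n$ coordinate vectors of $\mathbb R^n$. In a cluster of size $m$, each point has squared distance $1-1/m$ from the mean and 2 from every outside point. So every partition is √2-good, and no single hierarchy contains all good local optima. Lederman et al. [14] prove a related abundance of fixed points for noisy high-dimensional data. In contrast, for any fixed $\alpha>\sqrt2$, Theorem 2.4(c) bounds the number of α-good $k$-clusterings independently of $n$ and the dimension.

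## 8 Conclusion and Future Work

Unless P = NP, the guarantees of [6] do not extend to means in unrestricted dimension. Raising the fraction of good points alone restores a polynomial algorithm only at γ = 1. Raising the margin alone restores one only at α = 2. With two clusters and no good points, the margin must exceed √2.

Two questions remain. We have not determined the complexity when both parameters increase, so that $1/2<\gamma<1$ and $1<\alpha<2$. Also, the proof of Theorem 2.2 uses the prescribed number of clusters. When only a minimum cluster size is given, a margin below 2 may suffice.
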